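# Intuitionistic logics of polyhedral reachability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The polyhedral reachability logic $\mathsf{PLR}$ adds a binary Until-like modality to $\mathsf{Grz}$, the greatest modal companion of intuitionistic logic. We ask what its intuitionistic counterpart is. We axiomatize the reachability logic of open subpolyhedra, using infinitely many connectives, and then determine what arities are needed. On the class of polyhedra of dimension at most $d$, where $d\ge2$, the definable operations on open subpolyhedra are generated by finitely many of them of arity at most $d+1$, but by no set of bisimulation-invariant connectives of arity at most $d$. Hence no finite bisimulation-invariant language suffices for all polyhedra. We also show that the Blok–Esakia theorem extends to reachability logics of bounded depth but fails in general: the logic of a certain class of polyhedra shares its intuitionistic fragment with continuum many extensions of $\mathsf{PLR}$.

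## 1 Introduction

A topological space can be described modally, through its subsets, or intuitionistically, through its open subsets. The Gödel translation ties the two descriptions together in three ways [9]. First, both $\mathsf{S4}$ and $\mathsf{Grz}$ have the intuitionistic calculus $\mathsf{IPC}$ as their intuitionistic fragment. Second, every modally definable operation on open sets is a composition of Heyting connectives. Third, by the Blok–Esakia theorem, the translation induces an isomorphism between the extensions of $\mathsf{IPC}$ and the normal extensions of $\mathsf{Grz}$.

Polyhedral semantics makes constant use of this correspondence. It began with the theorem that $\mathsf{IPC}$ is the logic of open subpolyhedra [7], and results on completeness [1] and definability [11] are stated in whichever language is more convenient.

The reachability modality $\gamma$, introduced for polyhedral model checking in [6], has to our knowledge been studied only on the modal side. The formula $\gamma(\varphi,\psi)$ says that a $\psi$-point can be reached by a path whose intermediate points satisfy $\varphi$. Bezhanishvili, Bussi, Ciancia, Fernández-Duque and Gabelaia [4] axiomatized its logic $\mathsf{ALR}$ over Alexandroff spaces and its logic $\mathsf{PLR}$ over polyhedra. Later work treats arbitrary spaces [12] and dynamics [5]. Since $\mathsf{ALR}$ is built on $\mathsf{S4}$ and $\mathsf{PLR}$ on $\mathsf{Grz}$, it is natural to ask: *of which intuitionistic logic are they modal companions, and how much of the correspondence survives?*

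Every polyhedral set is a Boolean combination of open ones, and $\neg\gamma(\varphi,\psi)$ is always open, so one might expect a single new connective to suffice. But implication suffices in the basic language because closure distributes over unions, and $\gamma$ does not distribute over unions in its first argument. A path in a mesh may pass through tetrahedra, triangles, edges and vertices any number of times.

We show that the first part of the correspondence survives, while the other two depend on a bound on the dimension.

1. An explicit calculus $\mathsf{IPLR}$, with infinitely many connectives, is complete for open subpolyhedra. Both $\mathsf{ALR}$ and $\mathsf{PLR}$ are its modal companions (Theorem 3.6).
2. On the class of polyhedra of dimension at most $d$, where $d\ge2$, the least arity bound for an expressively complete set of bisimulation-invariant connectives is exactly $d+1$ (Theorem 5.4). So no finite set of such connectives works in all dimensions. Invariance under homeomorphisms alone would not give this conclusion (Proposition 5.5).
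3. The Blok–Esakia theorem holds for reachability logics of bounded depth (Proposition 6.1). Without that bound it fails, for every choice of definable connectives, already at the logic of a class of polyhedra (Theorem 6.7).

The closest earlier results concern other extensions of the Gödel translation. The Blok–Esakia theorem holds for coimplication [16] and fails for monadic logics [2], where the Grzegorczyk logic is not even the greatest companion [3]. In contrast, $\mathsf{PLR}$ is the greatest companion of $\mathsf{IPLR}$. Our lower bound is in the spirit of no-finite-basis theorems for temporal logic [15] and arity hierarchies for generalized quantifiers [13]. The completeness proof combines the main theorem of [4] with the classical Boolean envelope construction. We also use Hausdorff's residues and an antichain of frames of the kind introduced by Jankov [14].

Section 2 collects background, and Section 3 introduces $\mathsf{IPLR}$. Sections 4 and 5 prove the upper and lower bounds on arity. Section 6 treats modal companions, and Section 7 lists some remaining questions.

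## 2 Polyhedra, posets and reachability

We fix notation and recall what we need from [4].

### 2.1 Semantics and axioms

A *polyhedron* is the union $P=|K|$ of a finite simplicial complex $K$. The *cells* of $K$ are the relative interiors of its simplices. A *polyhedral subset* of $P$ is a union of cells of some triangulation, and any finitely many polyhedral subsets admit a common such triangulation. The open polyhedral subsets are called *open subpolyhedra*.

A preordered set carries the topology of upsets. Thus the closure $\overline X$ is the downset generated by $X$. Two points lie in the same component of $X$ iff they are joined by a *zigzag* in $X$, that is, a finite sequence whose consecutive terms are comparable. We say that $x$ *sees* $y$ if $x\le y$. The *height* of a finite poset is the largest $k$ for which there is a chain $x_0<\dots<x_k$. The face poset of a $d$-dimensional complex has height $d$.

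The language $\mathcal L_\gamma$ has Boolean connectives, $\Box$ and $\gamma$. Variables denote polyhedral subsets of a polyhedron, or arbitrary subsets of a preorder, and $\Box$ denotes interior. In both settings, the path semantics of [4] can be written as
$$\gamma(X,Y)=\overline{R(X,Y)},$$
where $R(X,Y)$ is the union of those components of $X$ whose closures meet $Y$. In particular, $\gamma$ distributes over unions in $Y$, and $\gamma(\varphi,\top)$ is equivalent to $\Diamond\varphi$. The formula $[\pi]\varphi:=\neg\gamma(\top,\neg\varphi)$ says that $\varphi$ holds throughout the component of the current point.

The logic $\mathsf{ALR}$ extends $\mathsf{S4}$ by the following axioms and rules.

- **(A1)** $\psi\vee(\varphi\wedge\gamma(\varphi,\psi))\to\Box(\varphi\to\gamma(\varphi,\psi))$.
- **(A2)** $\Diamond(\varphi\wedge\gamma(\varphi,\psi))\to\gamma(\varphi,\psi)$.
- **(R1)** From $\varphi\to\varphi'$ and $\psi\to\psi'$ infer $\gamma(\varphi,\psi)\to\gamma(\varphi',\psi')$.
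- **(R2)** From $\psi\to\Box(\varphi\to\psi)$ and $\varphi\wedge\Diamond(\varphi\wedge\psi)\to\psi$ infer $\gamma(\varphi,\psi)\to\Diamond(\varphi\wedge\psi)$.

Adding the Grzegorczyk axiom gives $\mathsf{PLR}$.

**Theorem 2.1 ([4]).**

1. *If variables denote unions of cells of $K$, then a formula holds at a point of $|K|$ iff it holds, in the face poset, at the simplex whose cell contains that point.*
2. *$\mathsf{ALR}$ is sound for all preorders and complete for finite preorders.*
3. *$\mathsf{PLR}$ is sound and complete both for finite posets and for polyhedra.*

A *modal reachability logic* is a set of formulas that contains $\mathsf{ALR}$ and is closed under substitution, modus ponens, necessitation, (R1) and (R2). An example is the set $\mathrm{Log}(W)$ of formulas valid on a preorder or polyhedron $W$.

### 2.2 Morphisms and residues

We use the up-down morphisms of [4] in the following form.

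**Definition 2.2.** A p-morphism $f:W\to V$ of finite posets is an *up-down morphism* if, whenever $v\le f(u)$, the component of $u$ in the fibre $f^{-1}(f(u))$ has a point of $f^{-1}(v)$ in its closure. A *realization* of a finite poset $V$ is a continuous open surjection $h:P\to V$ from a polyhedron, whose fibres are connected polyhedral subsets.

**Lemma 2.3 (cf. [4]).** *Taking preimages under an up-down morphism or a realization commutes with closure and with $\gamma$.*

*Proof.* For closure this is standard. A witness for $\gamma(X,Y)$ consists of a step up into $X$, a zigzag in $X$, and a step down into $Y$. Monotone maps send witnesses to witnesses. An up-down morphism also lifts them: an upward step lifts directly, and a downward step lifts after a zigzag inside the current fibre.

A realization induces a surjective p-morphism with connected fibres on the face poset of a suitable triangulation. If $v\le v'$, any point over $v$ lies below a point over $v'$. So this p-morphism is an up-down morphism, and Theorem 2.1(1) applies. ∎

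The *nerve* $N(V)$ is the simplicial complex of nonempty chains of $V$. Its dimension is the height of $V$. Sending each chain to its largest element is a p-morphism [1], and the induced map $\max:|N(V)|\to V$ is a realization, since the fibre of $v$ is star-shaped about the vertex $v$.

The *residues* of a set $X$ are the closed sets
$$F_0=\overline X,\qquad F_{i+1}=\overline{F_i\setminus X}\ \ (i\text{ even}),\qquad F_{i+1}=\overline{F_i\cap X}\ \ (i\text{ odd}).$$
We write $\operatorname{alt}(A_0,\dots,A_d)=(A_0\setminus A_1)\cup(A_2\setminus A_3)\cup\cdots$, reading $A_{d+1}$ as $\varnothing$.

**Lemma 2.4.** *In a finite poset, $F_{i+1}$ is a subset of $F_i$ containing no maximal point of $F_i$. If the height is at most $d$, then $F_{d+1}=\varnothing$ and $X=\operatorname{alt}(F_0,\dots,F_d)$.*

*Proof.* The maximal points of $F_i$ lie in $X$ for even $i$ and outside $X$ for odd $i$. This gives the first claim, and hence $F_{d+1}=\varnothing$. Finally, $F_i\setminus F_{i+1}$ is contained in $X$ for even $i$ and disjoint from $X$ for odd $i$. ∎

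## 3 Intuitionistic reachability

We now describe the behaviour of $\gamma$ in terms of open sets alone.

### 3.1 Language and translation

**Definition 3.1.** The language $\mathcal L_{\mathsf S}$ extends the intuitionistic language by a connective
$$\mathsf S_n(a_1,b_1,\dots,a_n,b_n;a_0,b_0)$$
for each $n\ge1$. Variables denote open sets. The value of $\mathsf S_n$ is the complement of $\gamma(X,Y)$, where
$$X=\bigcup_{i=1}^n(a_i\setminus b_i),\qquad Y=a_0\setminus b_0.\tag{1}$$

So $\mathsf S_n$ holds at the points from which $Y$ cannot be reached through $X$. We extend the Gödel translation $\alpha\mapsto\alpha^t$, which has $p^t=\Box p$, by
$$\mathsf S_n(\dots)^t=\neg\gamma\Big(\bigvee_{i=1}^n(a_i^t\wedge\neg b_i^t),\ a_0^t\wedge\neg b_0^t\Big).$$
Call an $\mathcal L_\gamma$-formula *boxed* if every occurrence of a variable is immediately preceded by $\Box$. Translations are boxed, and they denote open sets.

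**Lemma 3.2.** *For every boxed $\varphi$ there is $\alpha\in\mathcal L_{\mathsf S}$ with $\mathsf{ALR}\vdash\Box\varphi\leftrightarrow\alpha^t$.*

*Proof.* By Theorem 2.1(2) we may argue in preorders. A Boolean combination of translations can be written as $\bigwedge_i(\neg a_i^t\vee b_i^t)$, and its interior is the translation of $\bigwedge_i(a_i\to b_i)$. It therefore suffices to show, by induction, that every boxed formula is equivalent to such a Boolean combination. The step for $\Box$ has just been given. For $\gamma$, write both arguments as unions of differences of translations and distribute over the second union. ∎

### 3.2 Axioms and completeness

Let $X,Y$ be elements of a closure algebra, for which we keep set notation. An open element $o$ is *safe for $(X,Y)$* if
$$\overline{X\cap o}\ \cap\ \big(Y\cup(X\setminus o)\big)=\varnothing.\tag{2}$$

**Lemma 3.3.** *In a preorder, the complement of $\gamma(X,Y)$ is the largest open set that is safe for $(X,Y)$.*

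*Proof.* Condition (2) says that $X\cap o$ is a union of components of $X$ whose closures miss $Y$. The complement of $\gamma(X,Y)$ meets $X$ in $X\setminus R(X,Y)$, so it is safe. Any safe $o$ misses $R(X,Y)$ and, being open, misses its closure. ∎

For $X,Y$ as in (1), safety can be expressed intuitionistically. Put
$$o^*=\bigwedge_{i=1}^n(a_i\wedge o\to b_i),\qquad \theta(o)=(a_0\to b_0\vee o^*)\wedge\bigwedge_{i=1}^n(a_i\to b_i\vee o\vee o^*).$$
Then $o^*$ is the complement of $\overline{X\cap o}$. So, in any closure algebra, $\theta(o)=1$ iff $o$ is safe for $(X,Y)$.

**Definition 3.4.** An *intuitionistic reachability logic* is a set of $\mathcal L_{\mathsf S}$-formulas that contains $\mathsf{IPC}$, is closed under substitution and modus ponens, and has the following axiom and rule for each $\mathsf S=\mathsf S_n(a_1,b_1,\dots,a_n,b_n;a_0,b_0)$:
$$\theta(\mathsf S),\qquad\qquad\frac{\theta(o)}{o\to\mathsf S}.$$
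The least such logic is $\mathsf{IPLR}$.

For a modal reachability logic $L$, let $\rho L=\{\alpha:\alpha^t\in L\}$. We call $L$ a *modal companion* of $\rho L$. For an intuitionistic reachability logic $\Lambda$, let $\sigma\Lambda$ be the least modal reachability logic containing $\mathsf{PLR}$ and $\{\alpha^t:\alpha\in\Lambda\}$.

**Proposition 3.5.** *Each $\rho L$ is an intuitionistic reachability logic, and $\rho\sigma\Lambda=\Lambda$ for every intuitionistic reachability logic $\Lambda$.*

*Proof.* For the first claim, only the new axiom and rule need comment. By Lemma 3.3, applied to the component of the point of evaluation, $\mathsf{ALR}$ contains $\theta(\mathsf S)^t$ and $[\pi]\theta(o)^t\to(o^t\to\mathsf S^t)$. Also $\varphi\in L$ implies $[\pi]\varphi\in L$, by (R1) and the theorem $\neg\gamma(\top,\bot)$. Hence $\rho L$ has the axiom and the rule.

For the second claim, $\Lambda\subseteq\rho\sigma\Lambda$ is clear. The axiom and rule make $\mathsf S$ the greatest solution of $\theta(o)=1$, so equivalence in $\Lambda$ is a congruence for the new connectives. Let $H$ be the Lindenbaum algebra of $\Lambda$, and let $B$ be the Boolean envelope of its Heyting reduct. This is a $\mathsf{Grz}$-algebra whose open elements form $H$, and each of its elements is a finite union of differences of open elements [9, 10].

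Every pair $X,Y\in B$ has a largest safe element. If $Y$ is a single difference, it is given by some $\mathsf S_n$. If $Y=\bigcup_lY_l$ is a finite union of differences, let $o_l$ be the largest safe element for $(X,Y_l)$. Then $\bigcap_lo_l$ satisfies (2), and every element safe for $(X,Y)$ lies below each $o_l$.

Define $\gamma(X,Y)$ in $B$ as the complement of the largest safe element. Then (A1) is a restatement of (2), and (A2) holds because $\gamma(X,Y)$ is closed. Rule (R1) holds because shrinking $X$ and $Y$ preserves (2).

For (R2), suppose its premises hold for $X,Y$, and let $o$ be the complement of $\overline{X\cap Y}$. The second premise gives $X\cap o=X\setminus Y$. So (2) reduces to $\overline{X\setminus Y}\cap Y=\varnothing$, which is the first premise. Thus $o$ is safe, and $\gamma(X,Y)\subseteq\overline{X\cap Y}$.

The formulas valid in $B$ therefore form a modal reachability logic containing $\mathsf{PLR}$. By construction, $\alpha^t$ is valid in $B$ iff $\alpha$ is valid in $H$, that is, iff $\alpha\in\Lambda$. Hence $\rho\sigma\Lambda\subseteq\Lambda$. ∎

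**Theorem 3.6.** *For $\alpha\in\mathcal L_{\mathsf S}$, the following are equivalent:*

1. *$\mathsf{IPLR}\vdash\alpha$;*
2. *$\mathsf{ALR}\vdash\alpha^t$;*
3. *$\mathsf{PLR}\vdash\alpha^t$;*
4. *$\alpha$ is valid on every polyhedron when variables denote open subpolyhedra.*

*Proof.* Proposition 3.5 gives $\mathsf{IPLR}\subseteq\rho\mathsf{ALR}\subseteq\rho\mathsf{PLR}\subseteq\rho\sigma\mathsf{IPLR}=\mathsf{IPLR}$. The last two items are equivalent by Theorem 2.1(3). ∎

## 4 Connectives in bounded dimension

The language $\mathcal L_{\mathsf S}$ has connectives of unbounded arity. In this section we show that a bound on the dimension allows us to keep only finitely many.

**Definition 4.1.** Let $\mathcal C$ be a class of polyhedra. A *$k$-ary connective* on $\mathcal C$ assigns an open subpolyhedron $c_P(U_1,\dots,U_k)$ of $P$ to each $P\in\mathcal C$ and open subpolyhedra $U_1,\dots,U_k$ of $P$.

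- It is *definable* if a single $\mathcal L_\gamma$-formula defines it throughout $\mathcal C$.
- It is *bisimulation-invariant* if $c_P(U_1,\dots,U_k)$ never separates two points of $P$ that satisfy the same $\mathcal L_\gamma$-formulas in the model $(P,U_1,\dots,U_k)$.

A set of connectives is *expressively complete* on $\mathcal C$ if each definable connective is given, throughout $\mathcal C$, by a single term in these connectives and the Heyting connectives.

The terminology reflects the fact that logical equivalence coincides with simplicial bisimilarity [6]. Definable connectives are bisimulation-invariant. The latter notion is much weaker, since it imposes no uniformity across models.

It is convenient to work with closed sets. An operation on closed sets yields a connective of the same arity by complementing its arguments and its value. Define
$$g(A,B,C,D)=\gamma(A\setminus B,\ C\setminus D),$$
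$$\lambda_d(A_0,\dots,A_d)=\gamma\Big(Z,\ Z\cap\overline{A_0\setminus\overline{A_0\setminus A_1}}\Big),\quad\text{where } Z=\operatorname{alt}(A_0,\dots,A_d).$$

The $d+1$ residues of a set already use all the arguments of $\lambda_d$. The next lemma stores the target inside one of them. In both lemmas below, $X$ and $Y$ are subsets of a finite poset, $F_i$ are the residues of $X$, and $M=F_0\setminus F_1$. By Lemma 2.4, $M$ is an upset of $F_0$ containing all its maximal points.

**Lemma 4.2.** *Suppose the height is at most $d$, where $d\ge1$, and let $T=\gamma(M,Y)$. Then*
$$\gamma(X,Y)=T\cup\lambda_d(F_0,\ F_1\cup T,\ F_2,\dots,F_d).$$

*Proof.* Let $U=R(M,Y)$, so that $T=\overline U$. As $U$ is a union of components of $M$, we have $T\cap M=U$ and $\overline{M\setminus U}\cap U=\varnothing$. Hence $F_0\setminus(F_1\cup T)=M\setminus U$, and the set $Z$ in the definition of $\lambda_d$ is $X\setminus U$. Since $F_0=T\cup\overline{M\setminus U}$, we also have
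$$U\subseteq F_0\setminus\overline{M\setminus U}\subseteq T.$$
So the displayed value of $\lambda_d$ is $\gamma(Z,Z\cap T)$. It remains to prove that
$$R(X,Y)=U\cup R(Z,Z\cap T).$$

Every point of a component $C$ of $X$ lies below a point of $C\cap M$. Thus $\overline C$ meets $Y$ iff $C$ meets $U$. Also, $R(Z,Z\cap T)$ is the union of the components of $Z$ that meet $T$. Each of these has a point below a point of $U$, which proves $\supseteq$.

Conversely, let $x\in R(X,Y)\setminus U$, and take a zigzag in $X$ from $x$ to $U$. Let $u$ be its first point in $U$ and $y$ the preceding point. If $y\ge u$, then $y\in M$ and hence $y\in U$, which is impossible. So $y\le u$, and the zigzag joins $x$ to $y\in Z\cap T$ inside $Z$. ∎

The set $\gamma(M,Y)$ can be computed using $g$, which has arity four. In dimension two we need to save one more argument.

**Lemma 4.3.** *Suppose the height is at most $2$. Let $B=\overline{F_1\setminus Y}$ and $Y_1=Y\cap(F_0\setminus B)$. Then $Y\cap B$ is closed, and*
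$$\gamma(M,Y)=g(F_0,F_1,Y\cap B,\varnothing)\ \cup\ g(F_0,B,\overline{Y_1},B).$$

*Proof.* A point of $Y\cap B$ lies strictly below a point of $F_1\setminus Y$, which lies strictly below a point of $M$. It is therefore minimal, so $Y\cap B$ is closed. As $Y\cap F_0=(Y\cap B)\cup Y_1$, it remains to show that the last term equals $\gamma(M,Y_1)$.

Put $M'=F_0\setminus B$. Then $M'=M\cup Y_1$, and the last term is the closure of the union of the components of $M'$ that meet $Y_1$. The set $M$ is dense in each component of $M'$. So it suffices to check, for a component $C$ of $M$, that $\overline C$ meets $Y_1$ iff the component of $M'$ containing $C$ meets $Y_1$.

The forward direction is clear. For the converse, we may assume that $C$ misses $Y_1$. Follow a zigzag in $M'$ from $C$ to its first point $y\in Y_1$. The preceding point $u$ is in $C$. If $y\ge u$, then $y\in C$, contrary to assumption. So $y\le u$, and $y\in\overline C$. ∎

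**Proposition 4.4.** *Let $d\ge2$. On polyhedra of dimension at most $d$, some finite set of definable connectives of arity at most $d+1$ is expressively complete.*

*Proof.* For $d\ge3$ take $\lambda_d$ and $g$. For $d=2$ take $\lambda_2$ and the ternary operations $g(A,B,C,\varnothing)$ and $g(A,B,C,B)$.

Let variables range over open subpolyhedra. Call an expression *available* if it equals a fixed Boolean combination of terms on all polyhedra of dimension at most $d$. As in Lemma 3.2, the interior of an available expression is given by a term. So available expressions are closed under closure, and the chosen operations may be applied to closed available expressions.

It suffices to show that $\gamma(X,Y)$ is available when $X$ and $Y$ are. The residues of $X$ are available. By Theorem 2.1(1), the two lemmas hold in the polyhedra under consideration. For $d=2$, Lemma 4.3 makes $\gamma(M,Y)$ available. For $d\ge3$, write $Y$ as a union of differences of closed available sets and use $g$. Now apply Lemma 4.2. ∎

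## 5 The arity hierarchy

We now prove that the bound $d+1$ is optimal. The idea is to build a long corridor with gates of $d+1$ kinds, each accompanied by a false twin. Any $d$ open sets that are uniform far along the corridor confuse one kind of gate with its twin. A $d$-ary connective then cannot carry information past the next gate of that kind.

### 5.1 Posets from signed graphs

Fix $d\ge2$.

**Definition 5.1.** A *signed graph* $G$ consists of a finite set of vertices and a set of edges $e=(j,\varepsilon,A)$. Here $\ell(e)=j\in\{0,\dots,d\}$ is the *level*, $\varepsilon\in\{+,-\}$ is the *sign*, and $A(e)=A$ is a set of one or two vertices. If $|A|=1$, the edge is a *loop*.

The poset $W(G)$ consists of the pairs $(e,S)$ with $\varnothing\ne S\subseteq A(e)$, where $S=A(e)$ is required if $\ell(e)=0$. We put $(e,S)\le(e',S')$ iff $S'\subseteq S$ and either

- $e=e'$, or
- $\ell(e)<\ell(e')$ and $|S'|=1$.

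This is a partial order. Points inherit the level and sign of their edges, and points of level $0$ are minimal. In a chain $x_0<\dots<x_k$, the points $x_1,\dots,x_k$ have singleton second coordinates, and hence strictly increasing positive levels. So $W(G)$ has height at most $d$.

A *folding* $f:G\to G'$ maps vertices to vertices and edges to edges, subject to three conditions:

- $\ell(fe)=\ell(e)$;
- $A(fe)=f[A(e)]$;
- for every vertex $i$, each edge at $f(i)$ is the image of an edge at $i$.

A folding need not preserve signs.

**Lemma 5.2.** *A folding induces an up-down morphism $\hat f:W(G)\to W(G')$, given by $\hat f(e,S)=(fe,f[S])$.*

*Proof.* The map is well defined and monotone by the first two conditions. Let $x=(e,S)$, and let $y=(e',S')$ be comparable with $\hat f(x)$.

Suppose $e'=fe$. If $y\ge\hat f(x)$, then $(e,S\cap f^{-1}[S'])$ is a preimage of $y$ above $x$. If $y\le\hat f(x)$, then $(e,A(e)\cap f^{-1}[S'])$ is a preimage of $y$ below $x$.

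Suppose $e'\ne fe$ and $y>\hat f(x)$. Then $S'=\{f(i)\}$ for some $i\in S$. Lift $e'$ to an edge $e''$ at $i$. Then $(e'',\{i\})$ is a preimage of $y$ above $x$.

Finally, suppose $e'\ne fe$ and $y<\hat f(x)$. Then $\ell(e)>0$, and $f[S]$ is a singleton contained in $S'$. Pick $i\in S$. The point $x'=(e,\{i\})$ lies above $x$ and in the same fibre. Lift $e'$ to an edge $e''$ at $i$. Then $(e'',A(e'')\cap f^{-1}[S'])$ is a preimage of $y$ below $x'$. ∎

### 5.2 The lower bound

Let $G_n$ have vertices $0,\dots,n$ and the following edges:

- all loops, of every level and both signs;
- all negative edges, of every level and between any two vertices;
- for $0\le i\le n-2$, the positive edge $e_i$ with ends $i,i+1$ and level $i\bmod(d+1)$.

Thus the positive edges connect $0$ to $n-1$, but not to $n$. Let $P_n=|N(W(G_n))|$, with its realization $h:P_n\to W(G_n)$. This polyhedron has dimension at most $d$.

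Put $c_m(i)=\min(i,m)$. Write $(e,S)\sim_m(e',S')$ if $e$ and $e'$ have the same level and sign, $c_m[A(e)]=c_m[A(e')]$, and $c_m[S]=c_m[S']$. These equivalence relations become finer as $m$ grows. An open subpolyhedron of $P_n$ is *$m$-uniform* if it equals $h^{-1}(U)$ for an upset $U$ that is a union of $\sim_m$-classes.

**Lemma 5.3.** *Let $m+d\le n-2$. A bisimulation-invariant connective of arity at most $d$ takes $m$-uniform arguments to an $(m+d+1)$-uniform value.*

*Proof.* Let the arguments be $h^{-1}(U_1),\dots,h^{-1}(U_k)$, with $k\le d$. The loops at $n$ give $d+1$ pairs of points of $W(G_n)$, one pair for each level. Each of these points lies below both members of every higher pair. An upset therefore separates at most one pair. So there is a level $j$ whose pair is separated by none of $U_1,\dots,U_k$.

Choose $i$ with $m\le i\le m+d$ and $\ell(e_i)=j$. Let $e_i^-$ be the negative edge with the same level and ends as $e_i$. Define $f:G_n\to G_{i+1}$ by applying $c_{i+1}$ to vertices and to the ends of edges, keeping levels and signs, except that $f(e_i)=e_i^-$.

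This is a folding. Loops and negative edges lift at every vertex because $G_n$ has all of them. The other edges of $G_{i+1}$ are $e_0,\dots,e_{i-1}$, and their ends have unique preimages.

We claim that each $U_l$ is a union of fibres of $\hat f$. Since $i\ge m$, the points $(e_i,S)$ and $(e_i^-,S)$ are $\sim_m$-equivalent to the positive and the negative loop of level $j$ at $n$, respectively. So replacing $e_i$ by $e_i^-$ in a point changes neither its membership in $U_l$ nor its image under $\hat f$. After this replacement, two points with the same image are $\sim_{i+1}$-equivalent, hence $\sim_m$-equivalent. This proves the claim.

By Lemmas 5.2 and 2.3, points in the same fibre of $\hat f\circ h$ satisfy the same formulas. The value of the connective is therefore $h^{-1}(U)$ for a union $U$ of fibres of $\hat f$. Since $h$ is open, $U$ is an upset.

Finally, $\sim_{i+1}$-equivalent points have the same image under $\hat f$, because $e_i$ is the only positive edge from $i$ to a larger vertex. As $i+1\le m+d+1$, the value is $(m+d+1)$-uniform. ∎

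Combining this with the previous section gives our first main result.

**Theorem 5.4.** *Let $d\ge2$, and consider the class of polyhedra of dimension at most $d$.*

1. *Some finite set of definable connectives of arity at most $d+1$ is expressively complete.*
2. *No set of bisimulation-invariant connectives of arity at most $d$ is expressively complete. In fact, no term in such connectives expresses $\mathsf S_{d+1}$.*

*Consequently, on the class of all polyhedra, no set of bisimulation-invariant connectives of bounded arity is expressively complete.*

*Proof.* The first item is Proposition 4.4. For the second, note that the Heyting connectives are themselves bisimulation-invariant and have arity at most $d$. Suppose that a term of depth $\delta$ expresses $\mathsf S_{d+1}$, and put $n=\delta(d+1)+2$.

In $W(G_n)$, let $B_j$ be the set of points of level greater than $j$. Let $A_j$ consist of $B_j$ and the positive points of level $j$. These are upsets, and $X=\bigcup_{j=0}^d(A_j\setminus B_j)$ is the set of all positive points. Let $z_i$ be the maximal point given by the positive loop of level $d$ at $i$.

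Evaluate the term on $P_n$ at the preimages of $A_0,B_0,\dots,A_d,B_d,\{z_0\},\varnothing$. These arguments are $1$-uniform, so by Lemma 5.3 the value is $(n-1)$-uniform. By Lemma 2.3, it is also the preimage of the complement of $\gamma(X,\{z_0\})$. Since $z_{n-1}\sim_{n-1}z_n$, the set $\gamma(X,\{z_0\})$ contains both or neither of these points.

As the $z_i$ are maximal, $z_i\in\gamma(X,\{z_0\})$ iff $z_i$ and $z_0$ lie in the same component of $X$. Let $y_i$ be the point given by the positive loop of level $0$ at $i$. Any positive point $(e,S)$ with $i\in S$ is joined to $z_i$ inside $X$. Indeed, if $\ell(e)=0$ then $(e,S)<z_i$, and otherwise
$$(e,S)\le(e,\{i\})>y_i<z_i.$$
So the points $(e_i,\{i,i+1\})$ join $z_0,\dots,z_{n-1}$ inside $X$.

On the other hand, comparable points share a vertex, and the only positive edges at $n$ are loops. So $z_n$ is not joined to $z_0$ inside $X$. This is a contradiction. ∎

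### 5.3 The role of invariance

The theorem would be false if we required only that connectives commute with homeomorphisms. Given polyhedral sets $M$ and $E$, let $\Gamma(x)$ be the set of components of $M$ whose closures contain $x$, and put
$$\operatorname{dom}(M,E)=\{x:\Gamma(x)\subseteq\Gamma(y)\text{ for some }y\in E\}.$$
On a suitable triangulation, $\Gamma$ is constant on cells and order-reversing. So this set is an open subpolyhedron containing $E$. Taking $M$ and $E$ to be differences of open sets gives a $4$-ary connective that commutes with homeomorphisms.

**Proposition 5.5.** *The connectives $\mathsf S_2$ and $\operatorname{dom}$ are expressively complete on the class of all polyhedra.*

*Proof.* As in Proposition 4.4, we show that $\gamma(X,Y)$ is available when $X$ and $Y$ are, working in a face poset. Suppose $X$ is a Boolean combination of $k$ upsets. Membership in $X$ changes at most $k$ times along a chain, so the residue $F_{k+1}$ is empty. Put $M=F_0\setminus F_1$ and, for $1\le i\le k$,
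$$E_i=F_{2i}\setminus F_{2i+1},\qquad E_i'=E_i\setminus\bigcup_{i<l\le k}\operatorname{dom}(M,E_l),\qquad E'=\bigcup_iE_i'.$$
These sets are available, and each $E_i'$ is order-convex.

Suppose $x\le z$ with $x\in E_l'$ and $z\in E_i'$. Then $l\ge i$ because residues are closed, and $l\le i$ because $z\in\operatorname{dom}(M,E_l)$. So $E'$ is order-convex, and is therefore the difference of its first two residues.

For any $Z$ with $M\subseteq Z\subseteq F_0$, two components of $M$ lie in the same component of $Z$ iff they are linked by a sequence of overlapping sets $\Gamma(z)$ with $z\in Z$. As $M$ is dense in $Z$, this relation determines $\gamma(Z,Y)$.

For $x\in M$ the set $\Gamma(x)$ is a singleton. For $x\in X\setminus M$ there is $y\in E'$ with $\Gamma(x)\subseteq\Gamma(y)$: choose $y\in E_l$ satisfying this inclusion with $l$ as large as possible. Hence $\gamma(X,Y)=\gamma(M\cup E',Y)$, which is available by means of $\mathsf S_2$. ∎

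So finite intuitionistic languages containing all of $\mathcal L_{\mathsf S}$ exist, but each of them separates some bisimilar points.

## 6 Modal companions

We turn to the Blok–Esakia theorem, which here would say that $\sigma$ and $\rho$ are mutually inverse between the extensions of $\mathsf{IPLR}$ and those of $\mathsf{PLR}$. By Lemma 3.2, two modal reachability logics have the same image under $\rho$ iff they contain the same boxed formulas. So a failure of injectivity of $\rho$ cannot be repaired by choosing other definable connectives.

### 6.1 Bounded depth

Let $\mathrm{bd}_0=p_0\vee\neg p_0$ and $\mathrm{bd}_{d+1}=p_{d+1}\vee(p_{d+1}\to\mathrm{bd}_d)$. In the basic modal language, $\mathsf{Grz}+\mathrm{bd}_d^t$ is the logic of the finite posets of height at most $d$ [9].

**Proposition 6.1.**

1. *For each $d$, the maps $\sigma$ and $\rho$ are mutually inverse isomorphisms between the lattice of extensions of $\mathsf{IPLR}+\mathrm{bd}_d$ and that of $\mathsf{PLR}+\mathrm{bd}_d^t$.*
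2. *The logic $L$ of any class of polyhedra is the greatest modal companion of $\rho L$. In particular, $\mathsf{PLR}$ is the greatest modal companion of $\mathsf{IPLR}$.*

*Proof.* Given $\varphi$, let $\varphi_d$ be the boxed formula obtained by replacing each variable $p$ with $\operatorname{alt}(\neg\Box p^0,\dots,\neg\Box p^d)$, where the $p^i$ are fresh variables. Let $F_i(p)$ be the formula defining the $i$-th residue of $p$. Substituting $\neg F_i(p)$ for $p^i$ in $\varphi_d$ gives a formula equivalent to $\varphi$ in $\mathsf{PLR}+\mathrm{bd}_d^t$, by Lemma 2.4 and replacement of equivalents.

(1) Let $L$ extend $\mathsf{PLR}+\mathrm{bd}_d^t$, and let $\varphi\in L$. Then $\varphi_d\in L$, so $\varphi_d\in\sigma\rho L$ by Lemma 3.2. Since $\mathrm{bd}_d^t\in\sigma\rho L$, we get $\varphi\in\sigma\rho L$. Thus $\sigma\rho L=L$. Both maps are monotone, and Proposition 3.5 gives the other identity.

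(2) Let $\rho L'=\rho L$ and $\varphi\in L'$. Every $\varphi_d$ belongs to $L'$, and hence to $L$. A $d$-dimensional polyhedron validating $\varphi_d$ validates $\varphi$. So $\varphi\in L$. ∎

### 6.2 A family of infinite posets

A Boolean combination of upsets is eventually constant on a descending chain, whereas an arbitrary subset can alternate forever. We shall use $\gamma$ to force such an alternation.

For $r\ge3$, let $Q_r$ be the poset with a least element, a greatest element $s$, and points $u_1,\dots,u_r,v_1,\dots,v_r$ in between, where $u_i<v_j$ iff $i\ne j$. Obtain $W_r$ from $Q_r$ by adding:

- maximal points $t_0,t_1,\dots$;
- for $i\ge0$, a *wall* $w_i$ below $t_i$, $t_{i+1}$ and $s$;
- a chain $x_2>x_3>\cdots$, with $x_i$ below $t_0,\dots,t_i$ and $s$.

This poset is connected and has no infinite ascending chain, so it validates $\mathsf{PLR}$.

Let $\kappa_0,\dots,\kappa_3$ be the four Boolean atoms in two variables, regarded as colours. Put
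$$D_c=\Diamond\Box\kappa_c,\qquad T_c=D_c\wedge\bigwedge_{c'\ne c}\neg D_{c'},\qquad Z=D_0\wedge D_1\wedge D_2.$$
In $W_r$ and in finite posets, $D_c$ says that the current point sees a maximal point of colour $c$. Let $\nu$ say that the number of true formulas among $D_0,\dots,D_3$ is not exactly two. With $q$ a further variable, and $c+1$ computed modulo $3$, define
$$\beta=T_0\wedge[\pi]\Big(\nu\wedge\bigwedge_{c<3}\big(T_c\to\gamma(T_c,D_{c+1}\wedge\neg Z)\wedge\gamma(T_c,Z\wedge q)\wedge\gamma(T_c,Z\wedge\neg q)\big)\Big).$$

Let $\chi_r$ be the Jankov–Fine formula of $Q_r$, written in fresh variables. It is satisfiable on a transitive frame iff some point-generated subframe maps p-morphically onto $Q_r$ [8, Section 3.4]. Put $\beta_r=\beta\wedge\gamma(\top,\chi_r)$.

**Lemma 6.2.** *The formula $\beta_r$ is satisfiable on $W_{r'}$ iff $r=r'$.*

*Proof.* On $W_r$, give $t_i$ the colour $i\bmod3$, give $s$ the colour $3$, and make $q$ true exactly at the $x_i$ with $i$ even. Walls see three colours of maximal points, the $x_i$ see four, and all other points see one. For $c<3$, the formula $T_c$ holds exactly at the $t_i$ of colour $c$. Its three requirements at $t_i$ are witnessed by $w_i$ and by two consecutive points far down the chain. So $\beta$ holds at $t_0$. Also, $\chi_r$ can be satisfied at the least element of $Q_r$.

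Conversely, let $f$ be a p-morphism from the upset generated by some $y\in W_{r'}$ onto $Q_r$. Maximal points go to $s$. If $y\notin Q_{r'}$, the non-maximal points seen by $y$ form a chain, so the image is a chain, which is impossible. A p-morphism does not increase the height of the upset generated by a point. So $y$ is the least element of $Q_{r'}$, no other point maps to the least element of $Q_r$, and each $u_m$ equals $f(u_{i(m)})$ for some index $i(m)$.

It follows that $f$ maps $\{v_j:j\ne i(m)\}\cup\{s\}$ onto $\{v_l:l\ne m\}\cup\{s\}$. Applying this with an index other than $m$ shows that $v_m=f(v_j)$ for some $j$. Applying it with $m$ shows that $j=i(m)$.

The map $m\mapsto i(m)$ is injective. If some $l\le r'$ were outside its range, then $f(u_l)$ would see every $v_m$, and so would be the least element. Hence $r=r'$. ∎

Next we approximate $W_r$ by finite posets.

**Definition 6.3.** A *truncation* of $W_r$ is a finite quotient $V=W_r/{\sim}$ such that, for some $k\ge2$:

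1. the points of $Q_r$, and the points $t_i,w_i,x_i$ with $i<k$, are alone in their classes;
2. the points $x_i$ with $i\ge k$ form one class $x_\infty$;
3. every other class consists only of points $t_i$ or only of walls, and $w_i\sim w_j$ implies $t_i\sim t_j$ and $t_{i+1}\sim t_{j+1}$.

One class lies below another if this holds for some pair of representatives.

Every class with more than one element is maximal or minimal, so this relation is a partial order. Every non-maximal point of $V$ lies below $s$, and a wall of $V$ sees at most two maximal points besides $s$.

**Lemma 6.4.** *A boxed formula that is refuted on $W_r$ is refuted on some truncation of $W_r$.*

*Proof.* We may assume that the refuting valuation takes values in upsets. Let $\Sigma$ be the set of subformulas. Their truth sets are Boolean combinations of upsets, so there is $k\ge2$ such that all $x_i$ with $i\ge k$ agree on $\Sigma$.

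For $i,j\ge k$, put $t_i\sim t_j$ if these points agree on $\Sigma$. Put $w_i\sim w_j$ if they agree on $\Sigma$ and moreover $t_i\sim t_j$ and $t_{i+1}\sim t_{j+1}$. This defines a truncation $f:W_r\to V$, to which the valuation descends.

We show by induction that $f$ preserves and reflects the truth of formulas in $\Sigma$. Since $\Diamond\varphi$ is equivalent to $\gamma(\varphi,\top)$, both modal steps follow from this claim: if $X,Y,G\subseteq V$ and $\gamma(f^{-1}X,f^{-1}Y)=f^{-1}G$, then $\gamma(X,Y)=G$.

We have $G\subseteq\gamma(X,Y)$, because $f$ sends witnesses to witnesses. For the converse, by Lemma 3.3 it suffices that $V\setminus G$ is open and safe for $(X,Y)$. A failure of either property is witnessed by a single comparable pair. That pair lifts to $W_r$, where it contradicts Lemma 3.3. ∎

### 6.3 Failure of the Blok–Esakia theorem

We need a realization of each truncation $V$ on which $\beta$ is unsatisfiable under *all* polyhedral valuations. For this we modify the nerve so that each maximal point becomes a single simplex.

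Let $V^-$ be the set of non-maximal points of $V$, and put $P^-=|N(V^-)|$. For each maximal $t\in V$, take a new simplex $\Delta_t$ whose vertices are copies of the points $v\le t$. Glue it to $P^-$ along the faces spanned by chains of points strictly below $t$. The barycentric subdivision of the resulting complex is simplicial, so we obtain a polyhedron $P_V$. Define $h:P_V\to V$ to be $\max$ on $P^-$ and constantly $t$ on $\Delta_t\setminus P^-$.

**Lemma 6.5.** *The map $h$ is a realization, $P_V$ is connected, and $h^{-1}(x_\infty)$ is a single point.*

*Proof.* The map is onto and is monotone on faces, hence continuous. To see that it is open, let $C$ be a chain in $V^-$ and let $u>\max C$. If $u$ is not maximal, then $C$ is a face of the chain $C\cup\{u\}$. If $u$ is maximal, then $C$ is a face of $\Delta_u$, whose interior is sent to $u$.

The fibres of non-maximal points are those of the nerve of $V^-$. The fibre of a maximal $t$ lies between $\Delta_t$ and its interior. So all fibres are connected.

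We have $P^-\subseteq\Delta_s$, and every $\Delta_t$ contains the vertex $x_\infty$, so $P_V$ is connected. Finally, $x_\infty$ is minimal, so its fibre is just that vertex. ∎

**Lemma 6.6.** *For every truncation $V$, the formula $\neg\beta$ is valid on $P_V$.*

*Proof.* Suppose that $\beta$ holds at some point. As $P_V$ is connected, the formula under $[\pi]$ holds everywhere. Choose a triangulation that is compatible with the valuation and subdivides all faces of the $\Delta_t$. Its maximal simplices are the top-dimensional simplices of the various $\Delta_t$.

*Step 1: the colouring descends to $V$.* Suppose two top-dimensional simplices of $\Delta_t$ share a facet. The cell of that facet lies in the interior of $\Delta_t$, so the facet lies below no other maximal simplex. By $\nu$, the two simplices have the same colour. Any two top-dimensional simplices of $\Delta_t$ are joined by a sequence of such adjacencies. So they all have one colour, which we assign to $t$.

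It follows that the truth sets of $D_c$, $T_c$ and $Z$ are the preimages under $h$ of the subsets of $V$ defined by this colouring. We denote these subsets by the same symbols. By Lemma 2.3, in $V$ we have
$$T_0\ne\varnothing,\qquad T_c\subseteq\gamma(T_c,D_{c+1}\setminus Z)\quad(c<3).\tag{3}$$

*Step 2: $s$ has colour $3$.* If $T_c\ne\varnothing$, then (3) gives a point of $(D_c\cap D_{c+1})\setminus Z$, and so $T_{c+1}\ne\varnothing$. Hence such a point exists for every $c<3$. It is non-maximal, so it sees $s$, and it sees no maximal point of colour $c+2\bmod3$. This excludes the colours $0,1,2$ for $s$.

Consequently, for $c<3$, the set $T_c$ consists exactly of the maximal points of colour $c$. Moreover, $Z$ is contained in the chain $\{x_j:2\le j<k\}\cup\{x_\infty\}$, since every other point sees at most two maximal points besides $s$.

*Step 3: every maximal point $t$ of colour $c<3$ is some $t_i$ with $i<k$.* The fibre $h^{-1}(t)$ is a component of the truth set of $T_c$, and its closure is $\Delta_t$. So $\Delta_t$ contains a point satisfying $Z\wedge q$ and a point satisfying $Z\wedge\neg q$. By Lemma 6.5 they cannot both lie over $x_\infty$. Hence $x_j<t$ for some $j<k$, and so $t=t_i$ with $i\le j$.

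*Step 4: contradiction.* By (3), each maximal point of colour $c<3$ has a *successor*: a maximal point of colour $c+1$ with which it has a common lower bound outside $Z$. Following successors, we reach a cycle. Let $t_i$ be its member of largest index, and let $t_a$ and $t_b$ be its predecessor and successor on the cycle.

These three points have the three distinct colours $0,1,2$, and $a,b<i$. Every point of the chain that lies below $t_i$ sees all three, and so belongs to $Z$. Therefore $t_a$ and $t_b$ each share a wall with $t_i$. Since $i<k$, this forces $a=b=i-1$, although their colours differ. ∎

Our second main result follows.

**Theorem 6.7.** *Let $L$ be the logic of the class of all polyhedra that validate $\neg\beta$. There are continuum many modal reachability logics between $\mathsf{PLR}$ and $L$ that contain the same boxed formulas as $L$. In particular, $\rho$ is not injective on the extensions of $\mathsf{PLR}$, and $\sigma$ is not onto them.*

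*Proof.* For $I\subseteq\{3,4,\dots\}$ put
$$L_I=L\cap\bigcap_{r\in I}\mathrm{Log}(W_r).$$
This is a modal reachability logic between $\mathsf{PLR}$ and $L$.

Suppose a boxed formula is refuted on some $W_r$. By Lemma 6.4 it is refuted on a truncation $V$, and by Lemmas 6.5 and 2.3 it is refuted on $P_V$. By Lemma 6.6 it is then not in $L$. Hence $L_I$ and $L$ contain the same boxed formulas.

Every $\neg\beta_r$ belongs to $L$. By Lemma 6.2, $\neg\beta_r\in L_I$ iff $r\notin I$. So the logics $L_I$ are pairwise distinct. Since $\rho\sigma$ is the identity, at most one of them lies in the range of $\sigma$. ∎

## 7 Conclusions

Polyhedral reachability has a complete intuitionistic calculus, and $\mathsf{PLR}$ is its greatest modal companion. In dimension at most $d$, for $d\ge2$, the classical correspondence holds in full, and the price is connectives of arity exactly $d+1$. For three-dimensional polyhedra, two quaternary connectives suffice and no family of ternary bisimulation-invariant ones does. Without a bound on the dimension, no finite bisimulation-invariant language suffices, and an extension of $\mathsf{PLR}$ need not be determined by what it says about open sets.

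Several questions remain. In dimension one, Proposition 4.4 shows that ternary connectives suffice, and we have not decided whether binary ones do. The polyhedra in our lower bound are not required to embed in $\mathbb R^d$, so the optimal arity for a fixed cube $[0,1]^d$ may be smaller. Finally, it would be useful to characterize the classes of polyhedra whose logics can be axiomatized over $\mathsf{PLR}$ by intuitionistic formulas.
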